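# A Short Proof of the Unified Dynamic Regret Bound in Normed Vector Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Meng and Liu (2021), a dynamic regret bound for a relaxed form of optimistic dual averaging in normed vector space. The one-round inequality behind the theorem does not depend on the reference strategy, so it can be checked at a single point. At a suitable point, it reduces to the definition of $\phi$-convexity and the Fenchel–Young inequality. No regret decomposition, cosine rule or auxiliary regularizer is needed, and the same inequality covers optimistic mirror descent. We also show by a counterexample that a misprint in the original statement has to be corrected.

## 1 Introduction

In online convex optimization (Zinkevich, 2003), a learner picks points $x_1,\dots,x_T$ of a convex set $C$, and learns a convex loss $\varphi_t$ only after committing to $x_t$. Its performance against reference strategies $z_1,\dots,z_T\in C$ is measured by the dynamic regret
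$$
\operatorname{regret}(z_1,\dots,z_T):=\sum_{t=1}^T\big[\varphi_t(x_t)-\varphi_t(z_t)\big].
$$

Two standard strategies are Mirror Descent (MD; Nemirovski and Yudin, 1983) and Dual Averaging (DA; Nesterov, 2009). Their optimistic versions use an estimate of the coming loss (Chiang et al., 2012; Rakhlin and Sridharan, 2013). Juditsky et al. (2019) placed MD and DA in one family by varying the subgradient of the regularizer from which a step starts. Meng and Liu (2021) introduced an optimistic strategy, S-I, with a similar freedom. Their main theorem bounds its dynamic regret for arbitrary step sizes and any $\phi$-convex regularizer. The closest earlier result is Lemma 1 of Hsieh et al. (2021), which treats a finite-dimensional, strongly convex instance of S-I.

Both results are proved with the three-point identity of Chen and Teboulle (1993), also called the cosine rule. The usual argument splits the instantaneous regret into three pairings and expands two of them by that identity (Nemirovski, 2004; Rakhlin and Sridharan, 2013; Zhao et al., 2020). For S-I, Meng and Liu also introduce a second regularizer, compute its conjugate, and convert three of its divergences back to the first regularizer. For plain DA there is another classical argument, which uses the conjugate of the regularizer as a potential and appeals to its smoothness (Shalev-Shwartz, 2012).

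This paper makes the following contributions.

- We prove the theorem directly from the definitions (Theorem 1). The proof consists of one substitution and one chain of two inequalities, and it retains every term of the bound.
- The bound for Optimistic-MD, which Meng and Liu prove separately, becomes a case of the same one-round inequality (Corollary 3).
- The original statement and the original proof define an auxiliary point $X_{t+1}$ differently, by one accent. We use the definition in the proof. With the printed definition the bound is false (Section 6), and Remark 3 supplies the missing term.

## 2 Preliminaries

Let $E$ be a real normed vector space with dual $E^*$ and pairing $\langle\cdot,\cdot\rangle$. Both norms are written $\|\cdot\|$. The conjugate of a proper function $\psi\colon E\to(-\infty,+\infty]$ is $\psi^\star(y^*)=\sup_{x\in E}\{\langle y^*,x\rangle-\psi(x)\}$. The next three definitions follow Meng and Liu. The first is also known as the Fenchel coupling (Mertikopoulos and Sandholm, 2016).

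**Definition 1 (Generalized Bregman Divergence).** For $x\in E$ and $y^*\in E^*$, put
$$
B_\psi(x,y^*):=\psi(x)+\psi^\star(y^*)-\langle y^*,x\rangle\geqslant0 .
$$

**Definition 2 (Subdifferential).** We write $y^*\in\partial\psi(y)$, or equivalently $y\in\partial\psi^\star(y^*)$, when $B_\psi(y,y^*)=0$. This says that $y$ minimizes $\psi-y^*$ over $E$.

**Definition 3 ($\phi$-Convex).** Let $\phi\colon[0,\infty)\to[0,+\infty]$ be convex with $\phi(0)=0$. The function $\psi$ is $\phi$-convex if $B_\psi(x,y^*)\geqslant\phi(\|x-y\|)$ for all $x\in E$ and $y^*\in\partial\psi(y)$. Written out, this is
$$
\psi(x)-\psi(y)-\langle y^*,x-y\rangle\geqslant\phi(\|x-y\|).\tag{1}
$$

For $s\geqslant0$, let $\phi^\star(s)=\sup_{r\geqslant0}\{rs-\phi(r)\}$. Since $\langle u^*,u\rangle\leqslant\|u^*\|\|u\|$, this definition gives the Fenchel–Young inequality
$$
\phi(\|u\|)\geqslant\langle u^*,u\rangle-\phi^\star(\|u^*\|).\tag{2}
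$$

## 3 Online Convex Optimization

Fix a nonempty closed convex set $C\subset E$. In round $t$, the learner holds an arbitrary estimate $\hat x_t^*\in E^*$ and plays $x_t\in C$. The adversary reveals a loss $\varphi_t$ that is subdifferentiable on $C$, and the learner takes $x_t^*\in\partial\varphi_t(x_t)$. Hence
$$
\operatorname{regret}(z_1,\dots,z_T)\leqslant\sum_{t=1}^T\langle x_t^*,x_t-z_t\rangle .\tag{3}
$$

## 4 Strategies

Let $\psi\colon C\to\mathbb R$, extended by $+\infty$ outside $C$, and abbreviate $B=B_\psi$. Fix $a\in C$, $a^\psi\in\partial\psi(a)$ and positive numbers $\eta_t,\theta_t$. Each strategy starts from $\tilde x_1=a$ and $\tilde x_1^\psi=a^\psi$.

The strategy S-I is
$$
\begin{aligned}
\check x_t^\psi&=a^\psi-\eta_t\sum_{i=1}^{t-1}\theta_ix_i^*,\qquad
\tilde x_t\in\partial\psi^\star(\check x_t^\psi),\qquad
\tilde x_t^\psi\in\partial\psi(\tilde x_t),\\
x_t&\in\partial\psi^\star\big(\tilde x_t^\psi-\eta_t\theta_t\hat x_t^*\big).
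\end{aligned}
$$
The choice $\tilde x_t^\psi=\check x_t^\psi$ gives the strategy $S$, which is Optimistic-DA when $\theta_t\equiv1$.

The strategy S-II, or Optimistic-MD, is
$$
\begin{aligned}
\check x_{t+1}^\psi&=\tilde x_t^\psi-\theta_tx_t^*,\qquad
\tilde x_{t+1}\in\partial\psi^\star(\check x_{t+1}^\psi),\qquad
\tilde x_{t+1}^\psi\in\partial\psi(\tilde x_{t+1}),\\
x_t&\in\partial\psi^\star\big(\tilde x_t^\psi-\theta_t\hat x_t^*\big).
\end{aligned}
$$

**Remark 1.** Meng and Liu assume that $\partial\psi(C)=E^*$ or that $C$ is compact. This serves only to make every set $\partial\psi^\star(y^*)$ nonempty, so that all selections above and in Theorem 1 exist. In the first case, nonemptiness is the assumption itself. In the second, $\psi-y^*$ attains its minimum on $C$, because $\psi$ is lower semicontinuous in their setting. The bounds below hold whenever the selections exist.

## 5 Regret Analysis

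We first treat S-I, and then read off the bounds for $S$ and S-II.

**Theorem 1 (Dynamic Regret for S-I; Meng and Liu, 2021).** *Let $\psi$ be $\phi$-convex. For every run of S-I and all $z_1,\dots,z_T\in C$,*
$$
\begin{aligned}
\operatorname{regret}(z_1,\dots,z_T)\leqslant{}&
\sum_{t=1}^T\frac1{\eta_t\theta_t}\Big[B\big(z_t,\check x_t^\psi\big)-B\Big(z_t,a^\psi+\frac{\eta_t}{\eta_{t+1}}\big(\check x_{t+1}^\psi-a^\psi\big)\Big)\Big]\\
&+\sum_{t=1}^T\frac1{\eta_t\theta_t}\Big[B\big(X_{t+1},\tilde x_t^\psi\big)-B\big(X_{t+1},\check x_t^\psi\big)\Big]\\
&+\sum_{t=1}^T\frac1{\eta_t\theta_t}\phi^\star\big(\eta_t\theta_t\|x_t^*-\hat x_t^*\|\big)
-\sum_{t=1}^T\frac1{\eta_t\theta_t}B\big(x_t,\tilde x_t^\psi\big),
\end{aligned}\tag{4}
$$
*where $X_{t+1}$ is any point of $\partial\psi^\star\big(a^\psi+\frac{\eta_t}{\eta_{t+1}}(\check x_{t+1}^\psi-a^\psi)\big)$.*

*Proof.* Fix $t$ and write
$$
x=x_t,\quad X=X_{t+1},\quad p=\check x_t^\psi,\quad q=\tilde x_t^\psi,\quad g=\eta_t\theta_tx_t^*,\quad h=\eta_t\theta_t\hat x_t^* .
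$$
The update rule gives $a^\psi+\frac{\eta_t}{\eta_{t+1}}(\check x_{t+1}^\psi-a^\psi)=p-g$, so
$$
p-g\in\partial\psi(X),\qquad q-h\in\partial\psi(x).\tag{5}
$$
Since $p$ and $q$ are also subgradients of $\psi$, all divergences below are finite. By (3), it is enough to show that for every $z\in C$,
$$
\langle g,x-z\rangle\leqslant B(z,p)-B(z,p-g)+B(X,q)-B(X,p)+\phi^\star(\|g-h\|)-B(x,q).\tag{6}
$$

The two copies of $\psi(z)$ on the right cancel, so each side depends on $z$ only through the term $-\langle g,z\rangle$. **We may therefore take $z=X$.** Then $B(z,p)$ cancels $B(X,p)$, and $B(z,p-g)=0$. What remains of (6) follows from (1) at $x$ and then (2):
$$
\begin{aligned}
B(X,q)-B(x,q)&=\psi(X)-\psi(x)-\langle q,X-x\rangle\\
&\geqslant\langle h,x-X\rangle+\phi(\|x-X\|)\\
&\geqslant\langle g,x-X\rangle-\phi^\star(\|g-h\|).\qquad\blacksquare
\end{aligned}
$$

**Remark 2.** The ingredients are classical. The cancellation of $\psi(z)$ underlies both the cosine rule and the potential argument, and Meng and Liu also finish with (1) and (2). It is also routine to insert a particular point into a one-round inequality in order to obtain a stability estimate. The simplification comes from using this substitution in reverse. It loses no information, and at $z=X$ it removes the accumulated state $p$ together with the reference strategy, so nothing is left to decompose.

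**Remark 3.** Meng and Liu specify $X_{t+1}$ by a condition of the form
$$
\tfrac1{\eta_{t+1}}(y^*-a^\psi)\in\partial\big[\tfrac1{\eta_t}(\psi-a^\psi)\big](X_{t+1}).
$$
By Definition 2, this means $X_{t+1}\in\partial\psi^\star\big(a^\psi+\frac{\eta_t}{\eta_{t+1}}(y^*-a^\psi)\big)$. Their proof takes $y^*=\check x_{t+1}^\psi$, as we do. Their statement prints $y^*=\tilde x_{t+1}^\psi$, for which (4) can fail (Section 6).

Under the assumptions in Remark 1, $\psi^\star$ is finite everywhere, and our proof applies to an arbitrary $X\in C$. The only change is that $B(X,p-g)$ need not vanish and must be added to the right side of (6). Thus (4) holds for all choices of $X_{t+1}\in C$, including the printed one, after adding
$$
\sum_{t=1}^T\frac1{\eta_t\theta_t}B\big(X_{t+1},\check x_t^\psi-\eta_t\theta_tx_t^*\big).
$$

**Corollary 2 (Dynamic Regret for $S$).** *If $\psi$ is $\phi$-convex and the points $X_{t+1}$ exist, then $S$ satisfies (4) without its second sum.*

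*Proof.* That sum vanishes when $\tilde x_t^\psi=\check x_t^\psi$. $\blacksquare$

**Corollary 3 (Dynamic Regret for S-II).** *If $\psi$ is $\phi$-convex, then for every run of S-II and all $z_1,\dots,z_T\in C$,*
$$
\operatorname{regret}(z_1,\dots,z_T)\leqslant\sum_{t=1}^T\frac1{\theta_t}\Big[B\big(z_t,\tilde x_t^\psi\big)-B\big(z_t,\check x_{t+1}^\psi\big)+\phi^\star\big(\theta_t\|x_t^*-\hat x_t^*\|\big)-B\big(x_t,\tilde x_t^\psi\big)\Big].
$$

*Proof.* The proof of (6) used the update rule only through (5) and the finiteness of $\psi^\star(p)$ and $\psi^\star(q)$. These hold for
$$
x=x_t,\quad X=\tilde x_{t+1},\quad p=q=\tilde x_t^\psi,\quad g=\theta_tx_t^*,\quad h=\theta_t\hat x_t^* .
$$
Divide (6) by $\theta_t$, sum over $t$, and apply (3). $\blacksquare$

The only estimate on $\psi$ used above is (1). The next proposition shows that no weaker one would suffice.

**Proposition 4 (Converse).** *Let $\phi$ be as in Definition 3 and lower semicontinuous, and let $\psi\colon C\to\mathbb R$ satisfy $\partial\psi(C)=E^*$. If (4) holds for all starting pairs $(a,a^\psi)$ and all one-round runs with linear loss, then $\psi$ is $\phi$-convex.*

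*Proof.* Take $\eta_1=\eta_2=\theta_1=1$, $\hat x_1^*=0$, $x_1=a$ and $\varphi_1=g\in E^*$. Since $B\geqslant0$, the bound (4) gives
$$
B(z,a^\psi)\geqslant\langle g,a-z\rangle-\phi^\star(\|g\|),\qquad z\in C .
$$
For $z\neq a$ and $s\geqslant0$, the Hahn–Banach theorem provides $g$ with $\|g\|=s$ and $\langle g,a-z\rangle=s\|a-z\|$. The even extension of $\phi$ is proper, convex and lower semicontinuous, so it equals its biconjugate by the Fenchel–Moreau theorem. Taking the supremum over $s$ yields $B(z,a^\psi)\geqslant\phi(\|a-z\|)$. This inequality is trivial for $z=a$ and for $z\notin C$. $\blacksquare$

## 6 Instantiations

In this section $E$ is a Hilbert space, $\psi=\frac12\|\cdot\|^2$ on $C$, and $\phi(r)=\frac12r^2$. Then $\partial\psi^\star$ is the projection $P_C$. Condition (1) holds because it is the projection inequality $\langle y^*-y,x-y\rangle\leqslant0$ for $y=P_C(y^*)$ and $x\in C$.

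**The bound is attained.** Let $C=E$. In the proof of Theorem 1 we then have $p=q$, $x=p-h$ and $X=p-g$, so $x-X=g-h$. Both inequalities in the final chain are equalities. Hence (4) is an identity for linear losses.

**The misprint must be corrected.** Let $E=\mathbb R$ and $C=[0,1]$, so that $\partial\psi(0)=(-\infty,0]$. Take
$$
T=2,\quad a=0,\quad a^\psi=-1,\quad\theta_t\equiv1,\quad(\eta_1,\eta_2,\eta_3)=(1,1,\tfrac12),
$$
and let all losses and estimates be zero. Then $\check x_t^\psi=-1$ and $\tilde x_t=0$ for all $t$. We have $\tilde x_1^\psi=-1$, and we select $\tilde x_2^\psi=\tilde x_3^\psi=0$. The learner plays $x_1=x_2=0$, and the regret is $0$.

The printed definition gives $X_3=P_C(-1+2(0+1))=1$. Every summand on the right of (4) vanishes except
$$
B\big(X_3,\tilde x_2^\psi\big)-B\big(X_3,\check x_2^\psi\big)=B(1,0)-B(1,-1)=\tfrac12-\tfrac32=-1 .
$$
The printed statement would thus assert $0\leqslant-1$. The definition in Theorem 1 gives $X_3=P_C(-1)=0$, and both sides of (4) equal $0$.

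## 7 Conclusions and Future Work

The dynamic regret bounds for S-I, $S$ and S-II are all cases of the single inequality (6), which needs to be verified at only one point. The argument bounds the right side of (3) for arbitrary $x_t^*\in E^*$. It therefore applies unchanged to the online monotone optimization of Meng and Liu, whose regret is dominated by the same sum. Whether a similar reduction shortens the analysis of problems with switching costs is left open.
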